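# How Many Candidates Are Needed to Optimize a Random Tensor Train?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method `optima_tt` of Chertkov, Ryzhakov, Novikov and Oseledets looks for the largest element of a tensor train (TT) by keeping $K$ candidates at each core. We determine how large $K$ must be for the Gaussian TT-tensors on which the method was tested, when the dimension $d$ and the rank $R$ grow and the mode size $N$ is fixed. For $d^{2/3}\ll R\ll d^2$ there is a sharp threshold at $\log K=\sqrt{R\log N}$, which does not depend on $d$. Above it, the method returns the exact optimum with high probability. If $\log K$ is a fraction $\theta\le1$ of the threshold, the squared ratio of the found value to the optimum converges to $\theta e^{1-\theta}$. We also treat the crossover $R\asymp d^2$, and we find the largest element up to a factor $1+o(1)$.

---

**A tensor in the TT-format** [2] has $N^d$ elements but only about $dNR^2$ parameters, so its largest element cannot be found efficiently by enumeration. Chertkov, Ryzhakov, Novikov and Oseledets [1] proposed to read the squared tensor as a probability distribution and to keep, from core to core, the $K$ most probable partial indices. Their worst-case bound on the squared ratio of the found value to the optimum is of order $KN^{-d}$. On small tensors with Gaussian cores, however, they observed that $K=100$ gives the optimum, and they plotted the empirical distribution of the accuracy for several $K$.

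We ask what becomes of this experiment when the tensor is large. Our contributions are the following:

- We find the largest element of a Gaussian TT-tensor up to a factor $1+o(1)$ (Theorem 1).
- We prove that $\exp((1+\varepsilon)\sqrt{R\log N})$ candidates give the exact maximum and the exact minimum in one pass (Theorem 2). For $R=d$ the cost is $e^{O(\sqrt d)}$.
- We find the limiting accuracy at and below the threshold, which shows that the threshold is sharp (Theorem 3).

## BACKGROUND

A *Gaussian TT-tensor* is given by
$$\mathcal Y[x]=G_1(x_1)G_2(x_2)\cdots G_d(x_d),\qquad x\in[N]^d .$$
The slices $G_k(i)$ have size $1\times R$ for $k=1$, size $R\times1$ for $k=d$, and size $R\times R$ otherwise. All their entries are independent standard Gaussians. We put $\mathcal P[x]=\mathcal Y[x]^2$, so $\mathbb E\mathcal P[x]=R^{d-1}$.

Let $1\le k<d$. For a prefix $x\in[N]^k$ and a suffix $y\in[N]^{d-k}$, let the row $u(x)$ and the column $w(y)$ be the products of the corresponding slices. Their directions are the unit vectors $\hat u(x)$ and $\hat w(y)$. The marginal of $x$ is
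$$\sum_y\mathcal P[xy]=u(x)\Sigma_ku(x)^T,\qquad \Sigma_k=\sum_yw(y)w(y)^T .$$

Algorithm 1 of [1], called `optima_tt_max`, starts from the list $I_0=\{\varnothing\}$. The candidates at level $k$ are the elements of $I_{k-1}\times[N]$. The list $I_k$ consists of the $K$ candidates with the largest marginals, or of all candidates if there are fewer. The output $\tilde x$ is the best element of $I_d$. The cost is $O(dKNR^2)$ after orthogonalization of the cores.

Throughout, $N\ge2$ and $c_0>0$ are fixed, $L=\log N$, and
$$R\to\infty,\qquad c_0\sqrt R\le d=o(R^{3/2}).\tag{1}$$
"Whp" means with probability tending to one. Terms $o(\cdot)$ in such statements are bounded by deterministic sequences, uniformly in levels and indices. Positive constants $c,C$ do not depend on $R$ and may change from line to line.

## MAIN IDEA

Let $\kappa_*$ be the positive root of
$$\frac{\kappa^2}{R}+\frac{\kappa}{d}=L .$$
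Under (1), $\kappa_*\asymp\sqrt R$ and $\kappa_*\le\sqrt{RL}$. Define
$$F(\kappa)=2\kappa R^{d-1}\exp\left(2\sqrt{\frac{d(dL-\kappa)}{R}}-\Big(1+\frac{2L}{3}\Big)\frac dR\right).$$

Informally, an element is large when its prefix vector is long and is also well aligned with the last core. The factor after $2\kappa$ is the squared length of the $e^{\kappa}$-th longest prefix vector at level $d-1$. The factor $2\kappa$ is the largest of $e^\kappa$ squared Gaussians. The best compromise is $\kappa=\kappa_*$, but the algorithm can only afford $\kappa\le\log K$. The difficulty in proving this is that all prefixes use the same matrices, and that the marginals depend on the cores not yet processed.

### Heights and alignment

Put $\sigma=\sqrt{2/R}$, $m=\mathbb E\log\chi_R^2$ and $\xi=(\log\chi_R^2-m)/\sigma$. Let
$$\psi(\beta)=\log\mathbb Ee^{\beta\xi},\qquad J(\beta)=\beta\psi'(\beta)-\psi(\beta).$$
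Stirling's series gives $m=\log R-1/R+O(R^{-2})$ and, for bounded $\beta$, $\psi''(\beta)=1-\sigma\beta+O(\sigma^2)$.

Let $n>0$ solve $J(\sigma n)+n/d=L$. Then $n=\kappa_*+O(1)$. In each argument below we fix $\theta'\in(0,1]$, put $\kappa=\theta'n$, and define $\beta>0$, $v$ and $\Lambda$ by
$$J(\beta)=L-\kappa/d,\qquad v=\psi'(\beta),\qquad \Lambda=e^{m+\sigma v}.$$
Thus $\beta\asymp1$ and $\beta\ge\sigma n$, with equality when $\kappa=n$. With $\beta_0=\sqrt{2(L-\kappa/d)}$ we have
$$\beta=\beta_0+\sigma\beta_0^2/3+O(\sigma^2),\qquad v=\beta_0-\sigma\beta_0^2/6+O(\sigma^2).$$
Since $d\sigma^3\to0$, it follows that
$$F_\kappa:=2\kappa\Lambda^d/R=(1+o(1))F(\theta'\kappa_*).\tag{2}$$

Define the *heights* $D$ and $\bar D$ of a prefix of length $k$ and a suffix of length $l$ by
$$\|u(x)\|^2=\Lambda^ke^{\sigma D(x)},\qquad\|w(y)\|^2=\Lambda^le^{\sigma\bar D(y)}.$$
A unit vector times an independent Gaussian matrix is a standard Gaussian vector. Hence the height along a fixed index is a random walk with steps distributed as $\xi-v$, and the current direction is uniform and independent of the walk. In particular,
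$$\mathbb E\sum_{x\in[N]^k}e^{\beta D(x)}=e^{k\kappa/d},\tag{3}$$
and likewise for suffixes.

The *alignment* of $x\in[N]^d$ at level $k$ is $A_k(x)=\frac R2\big(\hat u(x_{\le k})\hat w(x_{>k})\big)^2$. By the spherical cap bound (see the Appendix), $\mathbb P(A_k\ge t)\le2e^{-t}$, even conditionally on both heights and one of the directions. For every $1\le k<d$,
$$\frac{\mathcal P[x]}{F_\kappa}=\frac{A_k(x)}{\kappa}\,e^{\sigma(D(x_{\le k})+\bar D(x_{>k}))}.\tag{4}$$

**Lemma 1.** *Whp, for all $x\in[N]^d$ and $1\le k<d$, the heights $D=D(x_{\le k})$ and $\bar D=\bar D(x_{>k})$ satisfy*
$$\beta D\le\tfrac kd\kappa+2\log R,\qquad \beta\bar D\le\tfrac{d-k}d\kappa+2\log R,\qquad A_k(x)\le\kappa-\beta(D+\bar D)+2\log R .$$
*For any given $l\ge\log R$, whp all prefixes and suffixes of length at most $l$ have heights in $[-Cl,Cl]$.*

*Proof.* By (3), Markov's inequality and the tail bound for $A_k$, each inequality fails at a given level with probability at most $2R^{-2}$. There are $o(R^2)$ levels. The last claim follows from Chernoff's bound and a union bound. ∎

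### Three auxiliary results

The next three lemmas are proved in the Appendix. The first one gives a large element whose prefixes all have a prescribed length.

**Lemma 2.** *Whp there is $x\in[N]^d$ with $\max_{k<d}|D(x_{\le k})|=o(n)$ and $\mathcal Y[x]\ge(1-o(1))\sqrt{F_\kappa}$.*

The second one compares marginals with lengths. Put $\rho_k=\Sigma_k/\operatorname{tr}\Sigma_k$, and let $r_k=1/\|\rho_k\|$ be the effective rank. For a prefix $x$ of length $k<d$, define
$$Q(x)=R\,\hat u(x)\rho_k\hat u(x)^T,\qquad S(x)=\frac{e^{\sigma D(x)}Q(x)}{1+\kappa/r_k}.$$
At each level, the *score* $S$ is proportional to the marginal. Put $d_1=d-\lfloor\frac34\log_NR\rfloor$. We call the levels $k\le d_1$ *early* and the levels $d_1<k<d$ *late*.

**Lemma 3.**

*(a) Whp, $r_k^{-1/2}\le(1+o(1))N^{-(d-k)/2}+CR^{-1/2}$ for all $k$. In particular, $r_k\ge cR^{3/4}$ at early levels.*

*(b) For $x\in[N]^k$ and $p>0$, the expectation of $Q(x)^p$, given $r_k$ and the first $k$ cores, is at most $(1+p/r_k)^p$.*

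*(c) Let $\varepsilon=\varepsilon(R)\to0$. Whp, $S(x_{\le k})\ge(1-o(1))e^{\sigma D(x_{\le k})}$ for all $x\in[N]^d$ and $k$ such that either*

- *$k$ is early and $\sigma D(x_{\le k})\ge-2$, or*
- *$k$ is late, $D(x_{\le k})\ge-\varepsilon n$ and $A_k(x)\ge\kappa-\varepsilon n$.*

The third one says that the list at level $d_1$ is essentially chosen without looking at the remaining cores.

**Lemma 4.** *For any $K=K(R)$, one can couple $\mathcal Y$ with a Gaussian TT-tensor $\mathcal Y'$ and a set $\mathcal B\subset[N]^{d_1}$, determined by the first $d_1$ cores of $\mathcal Y'$, so that $|\mathcal B|\le KR^C$ and whp:*

- *$I_{d_1}\subset\mathcal B$;*
- *$\sqrt{S'(x)}-\sqrt{S(x)}=o(1)$ for all prefixes at late levels;*
- *$\mathcal Y'[x]-\mathcal Y[x]=o(\sqrt{F_\kappa})$ for all $x\in[N]^d$.*

*Here $I_{d_1}$ is the list for $\mathcal Y$, and primes mark the quantities of $\mathcal Y'$.*

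### The size of the optimum

**Theorem 1.** *Under (1), both $\max\mathcal Y/\sqrt{F(\kappa_*)}$ and $-\min\mathcal Y/\sqrt{F(\kappa_*)}$ tend to $1$ in probability.*

*Proof.* Take $\kappa=n$, so that $\beta=\sigma n$. For an index $x$ and a level $k$, put
$$a=\tfrac kd-\sigma D(x_{\le k}),\qquad b=\tfrac{d-k}d-\sigma\bar D(x_{>k}).$$
Lemma 1 and (4) give $a,b\ge-o(1)$ and
$$\frac{\mathcal P[x]}{F_n}=\frac{A_k(x)}n\,e^{1-a-b}\le(a+b+o(1))\,e^{1-a-b}\le1+o(1).\tag{5}$$
Lemma 2, applied to $\mathcal Y$ and to $-\mathcal Y$, gives the matching lower bounds. It remains to use (2). ∎

## COMPLEXITY OF EXACT OPTIMIZATION

**Theorem 2.** *Assume (1) and $\log K\ge(1+\varepsilon)\kappa_*$ for a fixed $\varepsilon>0$. Then whp $I_d$ contains the indices of both the maximum and the minimum of $\mathcal Y$. In particular, $\mathcal P[\tilde x]=\max\mathcal P$.*

*Proof.* Keep the notation of the previous proof. By Theorem 1, there is a sequence $\delta\to0$ such that whp both indices belong to
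$$\mathcal X=\{x:\mathcal P[x]\ge(1-\delta)F_n\}.$$
Let $x\in\mathcal X$. The function $te^{1-t}$ is close to $1$ only near $t=1$. So (5) forces $a+b=1+o(1)$ and $A_k(x)=n+o(n)$ at every level. Since $b\ge-o(1)$, we get $a\le1+o(1)$, that is,
$$\sigma D(x_{\le k})\ge k/d-1-o(1).$$
Lemma 3(c) therefore applies at all levels $k<d$ and gives $S(x_{\le k})^n\ge e^{nk/d-n-o(n)}$.

By Lemma 3(b) and (3), the sum of $S^n$ over all prefixes of length $k$ has mean at most $e^{nk/d}$. Whp it is at most $R^2e^{nk/d}$ for every $k$. Hence at most $e^{n+o(n)}<K$ prefixes reach the above lower bound, and no prefix of an element of $\mathcal X$ is discarded before level $d$. The same count at level $d-1$ gives $|\mathcal X|\le Ne^{n+o(n)}<K$. Thus $\mathcal X\subset I_d$. ∎

Both extreme elements are thus found in $\exp((1+o(1))\kappa_*)$ operations. The second pass on a shifted tensor, used in [1] for the other extreme, is not needed here.

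For $N=2$ and $R=d$ the cost is $\exp((1+o(1))\sqrt{d\log2})$. In the worst case, time $2^{o(d)}$ is impossible for this shape under the Exponential Time Hypothesis [3]. Indeed, the number of satisfied clauses of a 3-CNF formula with $d$ variables and fewer than $d$ clauses is a tensor with TT-ranks at most $d$.

## ACCURACY BELOW THE THRESHOLD

For $0\le\theta\le1$, define
$$H(\theta)=\frac{F(\theta\kappa_*)}{F(\kappa_*)}=\theta\exp\int_\theta^1\frac{\kappa_*\,\mathrm dt}{\sqrt{R(L-t\kappa_*/d)}} .$$
The integrand lies in $[0,1]$. Hence $\theta\le H(\theta)\le\theta e^{1-\theta}$, and $H$ is Lipschitz uniformly in $R$.

**Theorem 3.** *Assume (1) and $\log K/\kappa_*\to\theta\in[0,1]$. Then*
$$\frac{\mathcal P[\tilde x]}{\max\mathcal P}-H(\theta)\to0\quad\text{in probability}.$$
*In particular, for $\theta<1$ the algorithm whp misses the optimum.*

*Proof.* By Theorem 1, (2) and the Lipschitz property of $H$, it suffices to prove two claims for $\kappa=\theta'n$ with fixed $\theta'\in(0,1]$.

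*If $\theta'>\theta$, then whp $\mathcal P[\tilde x]\le(1+o(1))F_\kappa$.* Take $\mathcal Y'$ and $\mathcal B$ from Lemma 4. At most $KR^C$ full indices extend an element of $\mathcal B$, and this set is independent of the last core of $\mathcal Y'$. Since $KR^Ce^{-\kappa}\to0$, whp all of them satisfy $t:=A'_{d-1}(x)/\kappa\le1$. For such an index, Lemma 1 and $\sigma\kappa\le\beta$ give
$$\sigma(D'+\bar D')\le\frac{\sigma\kappa}\beta(1-t)+o(1)\le1-t+o(1).$$
By (4), $\mathcal P'[x]/F_\kappa\le te^{1-t+o(1)}\le1+o(1)$. Lemma 4 transfers this bound to $\mathcal P[\tilde x]$.

*If $\theta'<\theta$, then whp $\mathcal P[\tilde x]\ge(1-o(1))F_\kappa$.* Take $x$ from Lemma 2. At late levels $|\bar D|=O(\log R)$, so (4) gives $A_k(x)\ge\kappa-o(n)$. By Lemma 3(c), $S(x_{\le k})\ge1-o(1)$ for all $k<d$. We show that at each level fewer than $K$ candidates have such a score. Then $x$ is a candidate at level $d$, and the claim follows.

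For early levels, use Lemma 3(a,b) with $p=\beta/\sigma$, for which $(1+p/r_k)^p=e^{o(n)}$. With (3) and Markov's inequality, this shows that whp the sum of $S^p$ over each early level is at most $e^{\kappa+o(n)}$. So at most $e^{\kappa+o(n)}<K$ prefixes have $S\ge1-o(1)$.

At a late level, a candidate with $S\ge1-o(1)$ extends an element of $\mathcal B$ and has $S'\ge1-o(1)$. Fix a small $\delta>0$ and split these extensions into two groups.

- By (3), the mean number with $D'\ge-\delta n$ is at most $e^{\kappa+\beta\delta n}\le Ke^{-cn}$.
- Those with $D'<-\delta n$ must have $Q'\ge(1-o(1))e^{\sigma\delta n}(1+\kappa/r_k')$. Given the first $k$ cores of $\mathcal Y'$, this has probability at most $e^{-cn}$, by Lemma 3(b) with $p=\kappa$. Their mean number is at most $KR^Ce^{-cn}$.

Markov's inequality completes the proof. ∎

If $R=o(d^2)$, then $\kappa_*\sim\sqrt{RL}$ and the integrand in $H$ tends to $1$. The three theorems then take the following form.

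**Corollary 4.** *Let $d^{2/3}\ll R\ll d^2$ and $\log K/\sqrt{R\log N}\to\theta$. Whp,*
$$\max\mathcal P=(1+o(1))\,\frac2e\sqrt{RL}\;R^{d-1}\exp\left(2d\sqrt{\frac LR}-\Big(1+\frac{2L}3\Big)\frac dR\right).$$
*If $\theta>1$, the algorithm is whp exact. If $\theta\le1$, then*
$$\frac{|\mathcal Y[\tilde x]|}{\max|\mathcal Y|}\to\sqrt{\theta e^{1-\theta}}\quad\text{in probability}.$$

For example, the square root of the critical number of candidates gives about 91% of the optimum. Any polynomial number of candidates gives a vanishing fraction of it.

## RELATED WORK

The closest work is [1], which introduced the algorithm, proved its worst-case bound and tested it on this ensemble. Other methods for large elements of low-rank tensors use repeated squaring [4] or power iteration [5]. We know of no earlier average-case threshold for any of these methods.

For random matrix product states with Haar cores, Lami, De Nardis and Turkeshi [6] computed the moments of the elements and described their approach to the Gaussian (Porter–Thomas) law as $R/d$ grows. In our ensemble, too, a single normalized element is asymptotically Gaussian when $R\gg d$. Corollary 4 shows that the extremes are not: for $d\ll R\ll d^2$, the ratio $\max\mathcal P/R^{d-1}$ is of larger order than the value $2dL$ for independent Gaussians.

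Huang and Hanin [7] relate sums of independent Gaussian matrix products to the random energy model. Grama, Mentemeier and Xiao [8] study extremes of matrix products on a tree, with fresh matrices for every particle. Keeping the best $K$ particles of a branching random walk was analyzed in [9, 10]. These settings have an independence between branches that a TT-tensor lacks.

Our proofs borrow several techniques. The random walk for the norm of a Gaussian product is from Cohen and Newman [11]. Trigonometric weights in a strip are standard for branching processes with absorption [12]. Control of a log-partition function by overlaps is used for directed polymers [13]. Improving a weak second moment bound by concentration goes back to Frieze [14].

## DISCUSSION

The results are asymptotic, with fixed $N$ and growing rank. They make no numerical prediction for the small random tensors in [1], and we report no experiments. The condition $d=o(R^{3/2})$ makes it cheap to confine the height to a strip of width $o(\sqrt R)$. We do not treat longer trains or ranks $R\gg d^2$.

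The implementation in [1] runs from both ends of the train and keeps the better result. The ensemble is invariant under reversal, so this changes neither the threshold nor the limiting accuracy. Our lower bound concerns this algorithm only. Whether another method finds the optimum in time $e^{o(\sqrt R)}$ remains open.

## CONCLUSION

On large Gaussian TT-tensors, the accuracy of `optima_tt_max` concentrates on an explicit function of $\log K$, and the method becomes exact once $\log K$ passes $\kappa_*$. For $d^{2/3}\ll R\ll d^2$, this threshold depends only on the rank and the mode size.

## APPENDIX

### Standard tools

**(T1) Concentration** [15, 16]. A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$. A nonnegative $\lambda$-Lipschitz function of a uniform unit vector in $\mathbb R^R$ deviates from its root mean square by $t$ with probability at most $Ce^{-cRt^2/\lambda^2}$. A coordinate of this vector exceeds $t\ge0$ with probability at most $e^{-Rt^2/2}$.

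**(T2) Gordon's inequalities** [17, 18]. Let $\Gamma$ be a standard Gaussian $l_1\times l_2$ matrix. Then $\mathbb E\|\Gamma M\|\le\|M\|_F+\sqrt{l_1}\|M\|$ for fixed $M$. If $l_1\le l_2$, the smallest singular value of $\Gamma$ has mean at least $\sqrt{l_2}-\sqrt{l_1}$.

**(T3) Gaussian Brascamp–Lieb inequality** [19, Theorem 1(i)]. Let $X_i$ be jointly Gaussian standard vectors whose joint covariance is at most $\operatorname{diag}(p_i\,\mathrm{Id})$. Then $\mathbb E\prod f_i(X_i)\le\prod(\mathbb Ef_i(X_i)^{p_i})^{1/p_i}$ for measurable $f_i\ge0$.

We write $\mathbb E_k$ for the expectation given the first $k$ cores.

### Weights on the prefixes

Put $h=d^{1/3}$ and $k_0=\lceil\sqrt{hn}\rceil$. By (1),
$$\log R\ll h\ll k_0\ll n,\qquad d/R=o(h).$$
Let $\eta$ be distributed as $\xi-v$ under the law tilted by $e^{\beta\xi-\psi(\beta)}$. It is centered, has bounded exponential moments, and converges in law to a standard Gaussian. Let $f(t)=\cos(\pi t/2h)$ for $|t|<h$ and $f(t)=0$ otherwise. Put $\bar f(t)=\mathbb Ef(t+\eta)$.

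For $|t|<h$ we have
$$\bar f(t)\ge c/h,\qquad f(t)\le(1+C/h^2)\bar f(t).\tag{6}$$
The first bound comes from steps towards the origin of size between $1$ and $2$. For the second, note that $f$ dominates the cosine on $[-3h,3h]$. The addition formula and $\mathbb E\eta=0$ then give $\bar f(t)\ge(1-C/h^2)f(t)-C/h^3$, and the first bound absorbs the last term.

For $|t|<h$ define
$$\ell_t(\xi)=e^{\beta\xi-\psi(\beta)}f(t+\xi-v)/\bar f(t).$$
Then $\mathbb E\ell_t(\xi)=1$. By (6), $\ell_t(\xi)\le C(1+|\xi|)e^{\beta\xi}$, so each moment of $\ell_t(\xi)$ is uniformly bounded.

Give a prefix of length $k\le k_0$ the weight $\mu(x)=N^{-k}$. For a prefix $x$ of length $k$ with $k_0\le k\le d-2$ and $\mu(x)>0$, put
$$\mu(xi)=\frac{\mu(x)}N\,\ell_t\big(D(xi)-D(x)+v\big),\qquad t=D(x)-D(x_{\le k_0}).$$
Extensions of a prefix of weight zero have weight zero. Thus $\mu(x)>0$ exactly when, after level $k_0$, the height stays at distance less than $h$ from $D(x_{\le k_0})$. The total weight $W_k=\sum_{x\in[N]^k}\mu(x)$ is a martingale with mean $1$.

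Note that $e^{\beta\xi-\psi(\beta)}/N=e^{\beta(\xi-v)-\kappa/d}$ and $1/N\le e^{-\kappa/d}$. Telescoping with (6) and $d/h^2=h$ gives, for $x\in[N]^k$,
$$\mu(x)\le e^{Ch-(k-j)\kappa/d}\mu(x_{\le j})\quad(0\le j\le k),\qquad\mu(x)\le e^{Ch}N^{-k_0}\quad(k\ge k_0).\tag{7}$$

**Lemma 5.** *We have $\mathbb EW_k^2\le e^{Cd/R}$ for all $k<d$, and whp $W_{d-1}\ge e^{-h}$.*

*Proof.* **One step for a pair.** Let $x,x'$ be prefixes of length $k$ with overlap $q=\hat u(x)\hat u(x')^T$, where $q=1$ for $k=0$. Given the first $k$ cores, $\hat u(x)G_{k+1}(i)$ and $\hat u(x')G_{k+1}(i')$ are standard Gaussian vectors with correlation $\tilde q=q\mathbf 1_{i=i'}$. Let $\ell,\ell'$ be the corresponding weight factors, equal to $1$ if $k<k_0$. They are even functions of these vectors, so their Hermite expansions have no linear terms. Hence
$$\mathbb E_k\ell\ell'\le1+C\tilde q^2.\tag{8}$$

Let $q^+$ be the overlap of $xi$ and $x'i'$, and let $\zeta=\sqrt R\,|q^+-\tilde q|\le2\sqrt R$. Bernstein's inequality for the inner product and the two squared norms gives the conditional tail bound $\mathbb P(\zeta>t)\le Ce^{-ct^2}$. Put $\phi(q)=e^{\alpha\sqrt R|q|}$ with $0<\alpha<1$. Since $e^{\alpha\zeta}\le1+\alpha e^\zeta$, Hölder's inequality gives
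$$\mathbb E_k[\ell\ell'\phi(q^+)]\le(1+C\tilde q^2+C\alpha)\,\phi(\tilde q).$$
Fix $\alpha$ so small that the factor in brackets is at most $3/2$ for $|\tilde q|\le\alpha$.

**The second moment.** Call a pair at level $k$ *locked* if, for some $0\le j\le k$, its overlap at level $j$ exceeds $\alpha$ in modulus and the two prefixes agree in all positions after $j$. Call it *newly locked* if the smallest such $j$ is $k$, and *free* if there is no such $j$.

Let $B_k$ be the sum of $\mu(x)\mu(x')$ over the locked pairs. For $k\ge1$, let $\Phi_k$ be the sum of $\mu(x)\mu(x')\phi(q)$ over the free and the newly locked pairs, and put $\Phi_0=0$.

A pair counted in $\Phi_{k+1}$ either has different last indices, or extends a free pair by equal indices. Equal indices make up a fraction $1/N\le1/2$ of the extensions. Therefore
$$\mathbb E_k\Phi_{k+1}\le\tfrac34\Phi_k+\tfrac32W_k^2.\tag{9}$$
The sequence $M_k=\mathbb EW_k^2$ is nondecreasing, so $\mathbb E\Phi_k\le6M_k$.

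Now group the locked pairs by the smallest $j$. For $j=0$ the prefixes coincide, and we use the second bound in (7). For $j\ge1$ the pair at level $j$ is newly locked and has $\phi\ge e^{\alpha^2\sqrt R}$. We bound $\mu(x')$ by $e^{Ch}\mu(x'_{\le j})$ and sum $\mu(x)$ over the common continuation, using the martingale property. For $k\ge k_0$ this yields
$$\mathbb EB_k\le e^{Ch}\Big(N^{-k_0}+e^{-\alpha^2\sqrt R}\sum_{j\le k}\mathbb E\Phi_j\Big)\le e^{-ck_0}M_k.\tag{10}$$

Put $\Pi_k=\sum_{x,x'}\mu(x)\mu(x')q^2$. By (8) and $q^2\le C\phi(q)/R$,
$$\mathbb E_k(W_{k+1}-W_k)^2\le C\Pi_k,\qquad\Pi_k\le C\Phi_k/R+B_k.\tag{11}$$
Hence $M_{k+1}\le(1+C/R)M_k$ for $k\ge k_0$. As $M_{k_0}=1$, the first claim follows.

**The lower bound.** Let $\tau$ be the first level in $[k_0,d-1]$ at which one of the following conditions fails, and let $\tau=d$ if none does:
$$\text{(i) }B_k\le e^{-3h},\quad\text{(ii) }W_k\ge0.9W_{k-1},\quad\text{(iii) }\Phi_k\le R^2W_k^2,\quad\text{(iv) }W_k\ge e^{-h}.$$
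By (10), whp (i) never fails.

Let $\Psi_k=\Phi_k/W_k^2$ if (ii) holds at all levels up to $k$, and let $\Psi_k=0$ otherwise. By (9), $\mathbb E\Psi_{k+1}\le(\frac34\mathbb E\Psi_k+\frac32)/0.81$, so $\mathbb E\Psi_k\le C$. Thus (iii) fails while (ii) has always held with probability at most $Cd/R^2\to0$.

Consider (ii). For $k_0\le k<\min(\tau,d-1)$ put $s^2=\Pi_k/W_k^2$. Splitting the free pairs at $|q|=R^{-1/4}$ gives
$$s^2\le R^{-1/2}+R^2e^{-\alpha R^{1/4}}+e^{-h}\le2R^{-1/2}.$$
Write $\bar\mu=\mu/W_k$, and consider only prefixes of positive weight. The ratio $W_{k+1}/W_k$ is the average over $i$ of $V_i=\sum_x\bar\mu(x)\ell_{xi}$, where $\ell_{xi}$ is the weight factor of the extension $xi$. The matrix with entries $\sqrt{\bar\mu(x)\bar\mu(x')}\,q(x,x')$ has Frobenius norm $s$. So (T3) applies to the vectors $\hat u(x)G_{k+1}(i)$ with exponents $p_x=s/\bar\mu(x)$. For $t>0$ it gives
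$$\mathbb E_ke^{-tV_i/s}\le\prod_x\big(\mathbb E_ke^{-t\ell_{xi}}\big)^{\bar\mu(x)/s}\le e^{(-t+Ct^2)/s}.$$
With a small fixed $t$, we see that $V_i<0.9$ has conditional probability at most $e^{-cR^{1/4}}$. Hence whp (ii) does not fail at $\tau$.

Finally, put $\delta_k=W_{k+1}/W_k-1$ for $k_0\le k<\min(\tau,d-1)$, and $\delta_k=0$ otherwise. These are martingale differences, and by (11),
$$\sum_k\mathbb E\delta_k^2\le C\sum_k\big(\mathbb E\Psi_k/R+e^{-h}\big)=o(h).$$
So whp $\sum(\delta_k-\delta_k^2)\ge-h/2$. Since $\log(1+\delta)\ge\delta-\delta^2$ for $\delta\ge-0.1$, condition (iv) does not fail at $\tau$ either. Thus whp $\tau=d$. ∎

### Proof of Lemma 2

We fix the last index to be $1$. For $x\in[N]^{d-1}$ put $g(x)=\hat u(x)G_d(1)$, and write $A_k(x)$ for $A_k(x1)$. Let $p=\mathbb P(g(x)\ge\sqrt{2\kappa})=e^{-\kappa-o(n)}$, and fix a small $\varepsilon>0$.

**Alignment at the last level implies alignment at earlier levels.** Fix $x$. Condition on $g=g(x)$ and on all $u_k=u(x_{\le k})$, which determine $\mu(x)$. The projections of the columns of $G_k(x_k)$ onto $\hat u_{k-1}^\perp$ remain independent standard Gaussian vectors in these subspaces.

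Put $z_k=R/(2A_k(x))$ and $\nu_k=\|u_k\|^2/\|u_{k-1}\|^2$. Split the suffix vector at level $k-1$ into its parts along $\hat u_{k-1}$ and orthogonal to it. This gives
$$z_{k-1}=1+z_k\chi_k/\nu_k,\qquad z_{d-1}=1+\chi_d/g^2,$$
where the $\chi_k$ are conditionally independent $\chi^2_{R-1}$ variables.

Since $\psi(\varepsilon)\le\varepsilon^2$, Chernoff's bound shows that a product of $l$ of them exceeds $e^{lm+\varepsilon\sigma l+\varepsilon}$ with probability at most $e^{-\varepsilon^2/\sigma}$. Outside an event of conditional probability $e^{-c\varepsilon^2n}$, this happens for no interval of levels, and also $\chi_d\le(1+\varepsilon)R$.

Suppose that $\mu(x)>0$ and $g\ge\sqrt{2\kappa}$. A product of $l$ consecutive $\nu_k$ after level $k_0$ is then at least $\Lambda^le^{-2\sigma h}$. Put $\gamma=e^{-\sigma(v-\varepsilon)}$. Outside the exceptional event, the recursion gives, for $k\ge k_0$ and $l=d-1-k$,
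$$z_k\le e^{\varepsilon+o(1)}\Big(\frac{1-\gamma^l}{1-\gamma}+\gamma^lz_{d-1}\Big)\le(1+C_1\varepsilon)\frac R{2\kappa}.$$
Here we used $\sigma v\ge(1-o(1))\sigma^2\kappa=(1-o(1))2\kappa/R$.

Call $x$ *good* if $g(x)\ge\sqrt{2\kappa}$ and $A_k(x)\ge(1-C_1\varepsilon)\kappa$ for all $k_0\le k<d$. Let $Z$ be the total weight of the good $x$. We have shown that the nonnegative variable $pW_{d-1}-\mathbb E_{d-1}Z$ has mean at most $pe^{-c\varepsilon^2n}$. By Lemma 5, whp
$$\mathbb E_{d-1}Z\ge pe^{-h}/2.\tag{12}$$

**The second moment of $Z$.** Group the pairs $x,x'$ by the last position $k$ where they differ, with $k=0$ if $x=x'$.

Let $k\ge k_0$. By (7), $\mu(x')\le e^{Ch}\mu(x'_{\le k})$. Condition on all cores except the $k$-th, on the slice $G_k(x_k)$, and on $\|u(x'_{\le k})\|$. These determine $\mu(x'_{\le k})$, $\mu(x)$, $g(x)$ and the common suffix vector. Since $x_k\ne x_k'$, the direction $\hat u(x'_{\le k})$ is still uniform. So $x'$ is good with conditional probability at most $2e^{-(1-C_1\varepsilon)\kappa}$. Summing over the common suffix by the martingale property, we find that these pairs contribute at most
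$$2e^{Ch-(1-C_1\varepsilon)\kappa}\,p\,\mathbb EW_k^2$$
to $\mathbb EZ^2$.

Each $x$ has at most $N^{k_0}$ partners with $k<k_0$. By (7), each partner has weight at most $e^{-\kappa+o(n)}$. These pairs contribute at most $pe^{-\kappa+o(n)}$. Altogether $\mathbb EZ^2\le p^2e^{C\varepsilon n}$, with $C$ independent of $\varepsilon$.

**Concentration.** Combine (12), Markov's inequality for $\mathbb E_{d-1}Z^2$, and the Cauchy–Schwarz inequality. Whp the first $d-1$ cores are such that $Z>0$ has conditional probability at least $e^{-C\varepsilon n}$.

The variable $g_{\max}=\max_{\mu(x)>0}g(x)$ is a $1$-Lipschitz function of $G_d(1)$, and it is at least $\sqrt{2\kappa}$ when $Z>0$. By (T1), its conditional mean is at least $\sqrt{2\kappa}-C\sqrt{\varepsilon n}$. By (T1) again, whp the same bound holds for $g_{\max}$ itself, with a larger $C$. Since $\varepsilon$ is arbitrary, whp $g_{\max}\ge(1-o(1))\sqrt{2\kappa}$.

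By Lemma 1, all prefixes of the maximizer $x$ have heights at most $Ck_0+h=o(n)$ in modulus. As $\Lambda/R\to1$, we get $\mathcal Y[x1]=\|u(x)\|\,g_{\max}\ge(1-o(1))\sqrt{F_\kappa}$. ∎

### Proof of Lemma 3

**(a)** Let $U_k$ be the matrix whose columns are the suffix vectors at level $k$, with $U_d=1$. Then $r_k^{-1/2}=\|U_k\|/\|U_k\|_F$ and $U_{k-1}=\Gamma(\mathrm{Id}_N\otimes U_k)$, where $\Gamma=[G_k(1),\dots,G_k(N)]$. Write $M=\mathrm{Id}_N\otimes U_k$. By (T1) and (T2), whp at all levels
$$\|\Gamma M\|\le\|M\|_F+(\sqrt R+R^{1/4})\|M\|,\qquad\left|\frac{\|\Gamma M\|_F}{\|M\|_F}-\sqrt R\right|\le R^{1/4}.\tag{13}$$
Hence $r_{k-1}^{-1/2}\le(1+3R^{-1/4})\big(R^{-1/2}+(Nr_k)^{-1/2}\big)$. Iterating from $r_d=1$ proves (a).

**(b)** The matrix $\rho_k$ is independent of the first $k$ cores, and its law is invariant under orthogonal conjugation. We may therefore fix $\rho_k$ and take $\hat u$ uniform. Let $X=y\rho_ky^T$ for a standard Gaussian row $y$. Gaussian integration by parts gives
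$$\mathbb EX^{j+1}=\mathbb EX^j+2j\,\mathbb E[X^{j-1}y\rho_k^2y^T]\le(1+2j/r_k)\,\mathbb EX^j.$$
For an integer $p\ge1$ we have $\mathbb E\|y\|^{2p}\ge R^p$. So, by the AM–GM inequality, $\mathbb EQ^p\le\mathbb EX^p\le(1+(p-1)/r_k)^p$. For real $p$, use $\|Q\|_p\le\|Q\|_{\lceil p\rceil}$.

**(c)** At level $k$, condition on the last $d-k$ cores. We may assume that they satisfy (a) and, if $k$ is late, that all suffix heights are $O(\log R)$. The function $\sqrt Q$ of the direction $\hat u$ is $\sqrt{R/r_k}$-Lipschitz.

Let $k$ be early. By (T1), $\sqrt Q<1-R^{-1/10}$ has probability at most $Ce^{-cR^{0.55}}$, independently of the height. By (3), the mean number of prefixes with $\sigma D\ge-2$ is $e^{O(\sqrt R)}$. A union bound proves the claim, since $\kappa/r_k\to0$.

Let $k$ be late, and fix a prefix and a suffix. Put $\lambda=R\,\hat w^T\rho_k\hat w\le R/r_k$. All suffix vectors have the same norm up to a factor $1+o(1)$, and $\Sigma_k\succeq ww^T$. Therefore
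$$\lambda\ge(1-o(1))RN^{-(d-k)}\ge(1-o(1))R/r_k,$$
and in particular $\lambda\to\infty$. Condition also on the height and on $q=\hat u\hat w$, and suppose that $Rq^2/2\ge\kappa-\varepsilon n$. The part of $\hat u$ orthogonal to $\hat w$ has a uniform direction, so
$$\mathbb EQ=q^2\lambda+(1-q^2)\frac{R-\lambda}{R-1}\ge1-\frac1{r_k}+q^2(\lambda-1)\ge1+\frac\kappa{r_k}.$$
By (T1) in dimension $R-1$, the event $\sqrt Q<(1-t)\sqrt{\mathbb EQ}$ has probability at most $Ce^{-ct^2r_k\mathbb EQ}\le Ce^{-ct^2\kappa}$.

By (3) and the cap bound, the mean number of prefix–suffix pairs with $D\ge-\varepsilon n$ and $A_k\ge\kappa-\varepsilon n$ is at most $2Re^{C\varepsilon n}=e^{o(n)}$. A union bound with $t\to0$ slowly enough proves the claim. ∎

### Proof of Lemma 4

Put $\mathcal E_k(M)=\sum_iG_k(i)MG_k(i)^T$, so that
$$\rho_{k-1}=\mathcal E_k(\rho_k)/\operatorname{tr}\mathcal E_k(\rho_k).$$
By (13), whp all these traces are $(1+o(1))NR$. Define $\tilde\rho_k$ for $k\le d_1$ by the same recursion, starting from $\tilde\rho_{d_1}=\mathrm{Id}/R$. Let $j=d_1-\lceil C_2\log R\rceil$ with a large constant $C_2$.

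**The recursion forgets its starting point.** The matrix $\Delta_k=\rho_k-\tilde\rho_k$ is symmetric, traceless and independent of the $k$-th core. Averaging over that core gives
$$\mathbb E\|\mathcal E_k(\Delta_k)\|_F^2=N(R^2+R)\|\Delta_k\|_F^2,\qquad\mathbb E(\operatorname{tr}\mathcal E_k(\Delta_k))^2=2NR\|\Delta_k\|_F^2.$$
Moreover,
$$\Delta_{k-1}=\frac{\mathcal E_k(\Delta_k)-\tilde\rho_{k-1}\operatorname{tr}\mathcal E_k(\Delta_k)}{\operatorname{tr}\mathcal E_k(\rho_k)}.$$
Restrict to the event that all denominators so far are at least $0.9NR$. Since $1/(0.9\sqrt N)<0.8$, the $L^2$ norm of $\|\Delta_k\|_F$ is multiplied by at most $0.8$ at each step. For large $C_2$, whp $\|\rho_j-\tilde\rho_j\|\le R^{-10}$.

**The matrix $\rho_j$ is well conditioned.** By Lemma 3(a), $\|\rho_k\|\le C/R$ when $d-k\ge\log_NR$. Such a matrix has at least $cR$ eigenvalues above $1/(2R)$.

Suppose that $\rho_k$ has $l\ge cR$ eigenvalues above $c/R$. Then $\mathcal E_k(\rho_k)\succeq(c/R)\Gamma\Gamma^T$ for a Gaussian $R\times Nl$ matrix $\Gamma$. Apply (T1) and (T2) to the first $l'=\min(R,\lfloor3l/2\rfloor)$ rows of $\Gamma$. By interlacing, whp $\rho_{k-1}$ has $l'$ eigenvalues above $c'/R$, for another constant $c'>0$. A bounded number of such steps gives $\rho_j\succeq(c/R)\,\mathrm{Id}$ whp.

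**One core absorbs the difference.** Put $T=\rho_j^{1/2}\tilde\rho_j^{-1/2}$. Since $\|\rho_j^{1/2}-\tilde\rho_j^{1/2}\|\le\|\rho_j-\tilde\rho_j\|^{1/2}$, whp $\|T-\mathrm{Id}\|\le R^{-4}$. Otherwise redefine $T=\mathrm{Id}$. Replace each slice $G_j(i)$ by $G_j(i)T$ and keep the other cores.

The matrix $T$ depends only on the cores after the $j$-th. Given the other cores, the modified core has $NR$ independent Gaussian rows with covariance $T^TT$. Its relative entropy with respect to the standard law is $O(R\|T^TT-\mathrm{Id}\|_F^2)=o(1)$. By Pinsker's inequality, the modified cores can be coupled to coincide whp with the cores of a Gaussian TT-tensor $\mathcal Y'$.

Define $\mathcal B$ as follows. Compute the recursion from $\mathrm{Id}/R$ at level $d_1$ with the cores of $\mathcal Y'$. Run the algorithm up to level $j-1$ with these matrices in place of $\Sigma_k$. Let $\mathcal B$ consist of all extensions of the resulting list to length $d_1$.

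This set depends only on the first $d_1$ cores of $\mathcal Y'$, and $|\mathcal B|\le KR^C$. Whp $T\tilde\rho_jT^T=\rho_j$, so the matrices used are exactly $\rho_1,\dots,\rho_{j-1}$. The resulting list is then $I_{j-1}$, and $I_{d_1}\subset\mathcal B$.

Finally, for a prefix $x$ of length $k$ with $d_1\le k<d$,
$$u'(x)-u(x)=u(x_{\le j})(T-\mathrm{Id})P,\qquad P=G_{j+1}(x_{j+1})\cdots G_k(x_k).$$
These matrices $P$ have $R^{O(1)}$ rows in total, each distributed as a prefix vector of length $O(\log R)$. By Chernoff's bound, whp all of them satisfy $\|P\|_F^2\le2R\Lambda^{k-j}$. Lemma 1 gives $\|u(x_{\le j})\|^2\le C\Lambda^j$. Thus $\|u'(x)-u(x)\|^2\le CR^{-7}\Lambda^k$.

At late levels, $\sqrt S$ and $\sqrt{S'}$ are the same seminorm of $u$ and $u'$, and this seminorm is at most $\sqrt{R/\Lambda^k}\,\|\cdot\|$. Also, whp $\|G_d(i)\|^2\le2R$ for all $i$. The remaining two claims follow. ∎

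## REFERENCES

1. A. Chertkov, G. Ryzhakov, G. Novikov, I. Oseledets, "Optimization of functions given in the tensor train format," arXiv:2209.14808.
2. I. Oseledets, "Tensor-train decomposition," *SIAM J. Sci. Comput.* 33, 2011.
3. R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.* 63, 2001.
4. M. Reynolds, G. Beylkin, A. Doostan, "Optimization via separated representations and the canonical tensor decomposition," arXiv:1605.05789.
5. L. Grasedyck, L. Juschka, C. Löbbert, "Finding entries of maximum absolute value in low-rank tensors," arXiv:1912.02072.
6. G. Lami, J. De Nardis, X. Turkeshi, "Anticoncentration and state design of random tensor networks," arXiv:2409.13023.
7. K. H. Huang, B. Hanin, "Top singular value in sum-products of random matrices," arXiv:2607.04047.
8. I. Grama, S. Mentemeier, H. Xiao, "The extremal position of a branching random walk on the general linear group," arXiv:2206.04941.
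9. É. Brunet, B. Derrida, "Shift in the velocity of a front due to a cutoff," *Phys. Rev. E* 56, 1997.
10. J. Bérard, J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Comm. Math. Phys.* 298, 2010.
11. J. Cohen, C. Newman, "The stability of large random matrices and their products," *Ann. Probab.* 12, 1984.
12. J. Berestycki, N. Berestycki, J. Schweinsberg, "The genealogy of branching Brownian motion with absorption," *Ann. Probab.* 41, 2013.
13. P. Carmona, Y. Hu, "On the partition function of a directed polymer in a Gaussian random environment," *Probab. Theory Relat. Fields* 124, 2002.
14. A. Frieze, "On the independence number of random graphs," *Discrete Math.* 81, 1990.
15. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
16. K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.
17. K. Davidson, S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
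18. N. Halko, P.-G. Martinsson, J. Tropp, "Finding structure with randomness," *SIAM Rev.* 53, 2011.
19. W.-K. Chen, N. Dafnis, G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," arXiv:1306.2410.
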